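# A Short Analysis of the Mehrotra–Ozevin Path Following Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [6] analyzed a method of centers that uses no second derivatives. It applies to strictly feasible convex programs that have a ball constraint and satisfy a quadratic curvature bound. Their theorem states that, from a near-central start, the method stays near the central path and converges linearly until a prescribed accuracy is reached, at a rate depending on that accuracy. We give a short, self-contained proof, in which all information about the center comes from one inequality for the ratios of slacks. Two numerical constants in the printed theorem are incompatible. Our theorem allows a range of step parameters, and so contains the corrected statement whichever of the two constants is kept.

**Key Words:** Convex Programming, Interior Point Methods, Method of Centers

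## 1. Introduction

Given concave functions $c_0,\dots,c_m:\mathbb R^n\to\mathbb R$, consider the problem

$$
(NSCP)\quad\begin{cases}\text{maximize} & c_0(x)\\ \text{subject to} & c_i(x)\ge 0,\quad i=1,\dots,m,\end{cases}
$$

with optimal value $z^*$. For a *level* $z<z^*$ put $c_i(x)=c_0(x)-z$ for $i=m+1,\dots,2m$. We call $c_1(x),\dots,c_{2m}(x)$ the *slacks* of $x$. They are nonnegative on a set denoted by $P_z$, and positive on a set denoted by $\operatorname{int}P_z$. We keep the labels of [6] for the assumptions.

**A1** For every $z<z^*$, $\operatorname{int}P_z$ is nonempty and bounded.

**A2** The first constraint is a ball: $c_1(x)=r^2-\|x\|^2$.

The *potential function*

$$
F(x,z)=\sum_{i=1}^{2m}\ln c_i(x)
$$

is strictly concave in $x$ on $\operatorname{int}P_z$ and tends to $-\infty$ at the boundary. It therefore has a unique maximizer $w(z)$, the *center*. Closeness to the center is measured by the *normalized potential function* $f(x,z)=F(w(z),z)-F(x,z)\ge0$.

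The idea of raising $z$ while tracking $w(z)$ is due to Huard [4]. After the work of Karmarkar [5], Renegar [10] and Vaidya [12] turned it into polynomial algorithms for linear programming. Mehrotra and Sun treated quadratic programs [7] and smooth convex programs [8], and Sun and Qi [11] treated $C^1$ programs under a similarity condition on generalized Hessians. A recent analysis of a different barrier method, which assumes Lipschitz continuous Hessians, is given by Hamad and Hinder [3].

Prompted by the irregular central paths of Gilbert, Gonzaga and Karas [2], Mehrotra and Ozevin [6] replaced the constraint Hessians by multiples of the identity. Their main result, Theorem 4.1 of [6], is that the resulting method converges linearly from a near-central start, under A1, A2 and the curvature condition A7 below. Their proof, the only one we know, takes eight lemmas. It confines the iterate to an ellipsoid around the center, converts subgradients at the center into subgradients at the iterate, expands the potential in a power series, and compares the objective values of consecutive centers.

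We prove the theorem without these four steps. The main tool is the inequality

$$
\sum_{i=1}^{2m}\frac{c_i(y)}{c_i(w(z))}\le 2m-\frac{\|y-w(z)\|^2}{r^2},
$$

which we evaluate at three points. At an optimal solution it bounds $z^*-z$. At the iterate it shows that the Newton-like step makes progress. At the center of another level it bounds the effect of changing $z$.

Several ingredients are borrowed. Without its last term the inequality is a standard property of analytic centers, and it appears in the proof of [6, Lemma 3.2]. The induction that alternates centering with a level update goes back to [10, 12, 8]. From [6] we take the use of the ball to offset the curvature constants, and the idea of testing the gradient against the direction to the center. Quadratic estimates of the logarithm, as in Lemma 3.2, have been customary since [5]. Inequality (4.4) is a form of the usual weak duality estimate for barrier methods [1, Section 11.5]. The simplification lies mainly in the proofs of Lemmas 4.1 and 4.2.

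Section 2 describes the algorithm and its constants. Section 3 proves two basic estimates. Section 4 proves the theorem and compares it with the printed statement, and Section 5 concludes.

## 2. Basics

Fix a starting level $z^0<z^*$. We need one more assumption, in which $\partial c_i(x)$ is the generalized gradient, that is, the set of supergradients of $c_i$ at $x$.

**A7** There are constants $\gamma_0,\dots,\gamma_m>0$ such that, for all $x,y\in\operatorname{int}P_{z^0}$ and $h\in\partial c_i(x)$,

$$
c_i(y)\ge c_i(x)+h^T(y-x)-\gamma_i\|y-x\|^2 .
$$

Put $\gamma_i=\gamma_0$ for $i>m$. Concavity gives $c_i(y)\le c_i(x)+h^T(y-x)$, so A7 forces $c_i$ to be differentiable on $\operatorname{int}P_{z^0}$, with $h=\nabla c_i(x)$. Writing gradients therefore loses no generality. Our analysis does not need Assumptions A3–A6 of [6].

### 2.1 The Algorithm

From now on $z^0\le z<z^*$, and sums without limits run over $i=1,\dots,2m$. For $x\in\operatorname{int}P_z$ define

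$$
p=\nabla_x f(x,z)=-\sum\frac{\nabla c_i(x)}{c_i(x)},\qquad
H=\frac12\sum\frac{\nabla c_i(x)\nabla c_i(x)^T}{c_i(x)^2}+\sum\frac{\gamma_i}{c_i(x)}\,I .
$$

The matrix $H$ is positive definite. We write $\|v\|_x=\sqrt{v^THv}$ and $\lambda=\sqrt{p^TH^{-1}p}$.

**Algorithm.** Fix $\epsilon>0$ and start from $x^0\in\operatorname{int}P_{z^0}$ with $f(x^0,z^0)\le\nu$. While $c_0(x^k)-z^k>\epsilon/4$, solve $Hd=p$ at $(x^k,z^k)$ and set

$$
x^{k+1}=x^k-\beta^k\frac{d}{\|d\|_{x^k}},\qquad
z^{k+1}=z^k+\frac{\alpha}{\sqrt m}\big(c_0(x^{k+1})-z^k\big).
$$

If $d=0$, take $x^{k+1}=x^k$.

This is the method analyzed in [6]. The displayed formulas there have $\|y-x\|^2$ in place of $I$ and the opposite sign in the step. We follow the text of [6] and its Lemma 4.3, which specify the identity matrix and the descent direction.

### 2.2 The Constants

Let $K$ be an upper bound for $c_1,\dots,c_m$ and $c_0-z^0$ on the compact set $P_{z^0}$. Let $N$ be any number such that $F(w(z),z)\ge-N$ at $z=z^0$ and at every level from which an iteration is started. Such an $N$ can be fixed in advance. Indeed, an iteration is started only if $z^k<z^*-\epsilon/4$, and $F(w(z),z)$ decreases with $z$. So $N=-F(w(\bar z),\bar z)$ works, where $\bar z=\max\{z^0,z^*-\epsilon/4\}$.

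Choose $\tau$ and define $\rho$ by

$$
0<\tau\le0.99\,e^{-N}K^{1-2m},\qquad \rho=\frac{\tau}{r^2\sum\gamma_i}.
$$

This includes the choice in [6], where the numerical factor in $\tau$ is smaller than $0.99$.

At the levels just described, $f(x,z)\le0.005$ implies $\prod_{i=1}^{2m} c_i(x)\ge e^{-N-0.005}$. Each factor is at most $K$, so

$$
f(x,z)\le0.005\quad\Longrightarrow\quad c_i(x)\ge\tau\quad\text{for } i=1,\dots,2m. \tag{2.1}
$$

In particular $\tau\le c_1(w(z^0))\le r^2$. Since A2 and A7 force $\gamma_1\ge1$, we have $\rho\le1$.

## 3. Building Blocks for Convergence Analysis

### 3.1 Preliminaries

We use two elementary bounds on the logarithm:

$$
\ln u\le u-1\quad(u>0),\qquad\quad \ln(1+t)\ge t-t^2\quad(t\ge-\tfrac12). \tag{3.1}
$$

For the second, note that the difference of the two sides vanishes at $0$ and has derivative $t(1+2t)/(1+t)$.

**Lemma 3.1** *Let $w=w(z)$. For every $y\in\mathbb R^n$,*

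$$
\sum\frac{c_i(y)}{c_i(w)}\le2m-\frac{\|y-w\|^2}{r^2}. \tag{3.2}
$$

*In particular, $z^*-z\le2\,(c_0(w)-z)$.*

**Proof.** By concavity, $c_i(y)\le c_i(w)+\nabla c_i(w)^T(y-w)$. For $i=1$ we may subtract $\|y-w\|^2$ on the right. Divide by $c_i(w)$ and add. The gradient terms cancel because $w$ maximizes $F(\cdot,z)$, and $c_1(w)\le r^2$ gives (3.2). For the last claim, take $y$ optimal and drop the first $m$ terms, which are nonnegative. ■

### 3.2 Linear Approximation of the Potential

For $x\in\operatorname{int}P_z$ and $y\in\mathbb R^n$ put

$$
a_i=\frac{\nabla c_i(x)^T(y-x)}{c_i(x)},\qquad b_i=\frac{\gamma_i\|y-x\|^2}{c_i(x)}. \tag{3.3}
$$

Then $\sum a_i=-p^T(y-x)$ and $\sum(a_i^2/2+b_i)=\|y-x\|_x^2$.

**Lemma 3.2** *If $x\in\operatorname{int}P_z$ and $\|y-x\|_x\le1/4$, then $y\in\operatorname{int}P_z$ and*

$$
f(y,z)\le f(x,z)+p^T(y-x)+2\|y-x\|_x^2 .
$$

**Proof.** We have $|a_i|\le3/8$ and $0\le b_i\le1/16$. If $y\in\operatorname{int}P_z$, then A7 gives

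$$
c_i(y)/c_i(x)\ge1+a_i-b_i\ge1/2 .
$$

The bound $1/2$ applies equally to every point of the segment $[x,y]$ that lies in $\operatorname{int}P_z$. By continuity, the segment has no first point at which a slack vanishes. Hence $y$ does lie in $\operatorname{int}P_z$. Now (3.1) gives

$$
\ln\frac{c_i(y)}{c_i(x)}\ge a_i-b_i-(a_i-b_i)^2=a_i-a_i^2-b_i(1+b_i-2a_i)\ge a_i-a_i^2-2b_i .
$$

Summing over $i$ proves the lemma. ■

The step of the algorithm has norm at most $\beta^k$ and satisfies $p^T(x^{k+1}-x^k)=-\beta^k\lambda$. So if $0\le\beta^k\le1/4$, then $x^{k+1}\in\operatorname{int}P_{z^k}$ and

$$
f(x^{k+1},z^k)\le f(x^k,z^k)-\beta^k\lambda+2(\beta^k)^2. \tag{3.4}
$$

## 4. Analysis of the Algorithm

To use (3.4) we need a lower bound on $\lambda$. The next lemma gives one, in the form of a gradient inequality of Polyak's type [9].

**Lemma 4.1** *If $c_i(x)\ge\tau$ for $i=1,\dots,2m$, then*

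$$
\lambda^2\ge\frac{\rho f(x,z)}{1+f(x,z)/2}.
$$

**Proof.** Let $w=w(z)$. We may assume $x\ne w$. Take $y=w$ in (3.3) and put $S=\sum a_i=p^T(x-w)$. By concavity,

$$
0<c_i(w)/c_i(x)\le1+a_i .
$$

Taking logarithms and summing gives $0<f(x,z)\le S$. Taking reciprocals and summing gives, by (3.2) and the definition of $\rho$,

$$
\sum\frac1{1+a_i}\le2m-\frac{\|x-w\|^2}{r^2}\le2m-\rho\sum b_i .
$$

Since $\frac1{1+a}=1-a+\frac{a^2}{1+a}$, this says that

$$
\sum\frac{a_i^2}{1+a_i}+\rho\sum b_i\le S. \tag{4.1}
$$

All terms on the left are nonnegative. Hence $a_i-1\le a_i^2/(1+a_i)\le S$, so every denominator in (4.1) is at most $2+S$. As $\rho\le1$, it follows that $\rho\|w-x\|_x^2\le S(1+S/2)$. The Cauchy–Schwarz inequality now yields

$$
\rho S^2\le\rho\lambda^2\|w-x\|_x^2\le\lambda^2S(1+S/2).
$$

Thus $\lambda^2\ge\rho S/(1+S/2)$. The right side increases with $S$, and $S\ge f(x,z)$. ■

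We turn to the level update. The estimate we derive holds for lowering the level as well as for raising it. Lowering the level bounds the one unknown coefficient in that estimate.

**Lemma 4.2** *Let $\nu>0$ and $0<\alpha\le1/2$. Suppose that $x\in\operatorname{int}P_z$ and $f(x,z)\le\nu$, and put $z^+=z+\frac{\alpha}{\sqrt m}(c_0(x)-z)$. Then $z^+<z^*$, $x\in\operatorname{int}P_{z^+}$, and*

$$
f(x,z^+)\le f(x,z)+2\alpha\sqrt\nu+\alpha^2, \tag{4.2}
$$

$$
c_0(x)-z\ge\big(\tfrac12-\sqrt{\nu/m}\,\big)(z^*-z). \tag{4.3}
$$

**Proof.** Let $w=w(z)$ and $q=(c_0(x)-z)/(c_0(w)-z)$. For any real $t\le1/2$ put $z_t=z+t(c_0(x)-z)$. Then $z_t<c_0(x)\le z^*$, so $x\in\operatorname{int}P_{z_t}$. By (3.1),

$$
F(x,z_t)-F(x,z)=m\ln(1-t)\ge-mt-mt^2 .
$$

For $y=w(z_t)$, the bound $\ln u\le u-1$ and (3.2) give

$$
F(y,z_t)-F(w,z)\le\sum_{i=1}^m\frac{c_i(y)}{c_i(w)}+m\left(\frac{c_0(y)-z}{c_0(w)-z}-tq\right)-2m\le-mtq. \tag{4.4}
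$$

Subtracting the first estimate from the second, we get

$$
0\le f(x,z_t)\le f(x,z)+mt(1-q)+mt^2 .
$$

The choice $t=-\sqrt{\nu/m}$ shows that $1-q\le2\sqrt{\nu/m}$. The choice $t=\alpha/\sqrt m$ then gives (4.2). Finally, Lemma 3.1 gives $c_0(x)-z\ge\frac q2(z^*-z)$, and (4.3) follows. ■

**Theorem 4.1** *Assume A1, A2 and A7, and let $\rho$ be as in Section 2.2. Let*

$$
0<\nu\le0.005,\qquad 0<\alpha\le5(\rho\nu)^{1.5},\qquad \beta^k=\rho f(x^k,z^k).
$$

*If $x^0\in\operatorname{int}P_{z^0}$ and $f(x^0,z^0)\le\nu$, then the algorithm is well defined, and all iterates satisfy $x^k\in\operatorname{int}P_{z^k}$ and $f(x^k,z^k)\le\nu$. Every iteration satisfies*

$$
\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\frac{0.42\,\alpha}{\sqrt m}. \tag{4.5}
$$

*For $\alpha=5(\rho\nu)^{1.5}$ the right side equals $1-\frac{2.1}{\sqrt m}(\rho\nu)^{1.5}$.*

**Proof.** Suppose that iteration $k$ starts with $x^k\in\operatorname{int}P_{z^k}$ and $\varphi=f(x^k,z^k)\le\nu$. Its step length is $\beta=\rho\varphi\le0.005$, so $2\sqrt\beta\le0.15$. By (2.1) and Lemma 4.1, $\lambda\ge0.99\sqrt\beta$. Hence $x^{k+1}\in\operatorname{int}P_{z^k}$, and (3.4) gives

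$$
f(x^{k+1},z^k)\le\varphi-0.8(\rho\varphi)^{1.5}\le\nu-0.8(\rho\nu)^{1.5}.
$$

The second inequality holds because the middle expression increases with $\varphi$ on $[0,\nu]$.

Apply Lemma 4.2 at $(x^{k+1},z^k)$. Since $\alpha<0.002$, the level update increases $f$ by at most

$$
\alpha(2\sqrt\nu+\alpha)\le0.15\,\alpha\le0.75(\rho\nu)^{1.5}.
$$

Thus $x^{k+1}\in\operatorname{int}P_{z^{k+1}}$ and $f(x^{k+1},z^{k+1})\le\nu$, as the induction requires. By (4.3), $c_0(x^{k+1})-z^k\ge0.42(z^*-z^k)$, which is equivalent to (4.5). ■

**Remark (the printed statement).** Theorem 4.1 of [6] takes $\nu=0.5\theta^2-0.3\theta^3$. Two points in its statement need correction.

1. It prints $\theta=0.1/\sqrt\rho$, which makes $\nu$ negative when $\rho<0.0036$. The intended value is $\theta=0.1\sqrt\rho$, as in Corollary 4.1 of [6] and in the paragraph following the theorem there. Then $0.0047\rho\le\nu\le0.005$, so our theorem applies.

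2. It pairs $\alpha=0.25(\rho\nu)^{1.5}$ with the factor $1-2.1(\rho\nu)^{1.5}/\sqrt m$. This is impossible, because $c_0(x^{k+1})\le z^*$ makes the ratio in (4.5) at least $1-\alpha/\sqrt m$. The estimates in [6] lead to (4.5), which has $0.105$ in place of $2.1$ for the printed $\alpha$. Our theorem gives that bound for the printed $\alpha$, and it gives the printed rate for $\alpha=5(\rho\nu)^{1.5}$.

The complexity bound of [6] follows. Take $\nu$ as in item 1 and $\alpha=5(\rho\nu)^{1.5}$. By (4.5), any iterate with

$$
k\ge(2.1)^{-1}(\rho\nu)^{-1.5}\sqrt m\,\ln\frac{z^*-z^0}{\epsilon}
$$

satisfies $z^*-c_0(x^k)<z^*-z^k\le\epsilon$. The coefficient of the logarithm is $O(\rho^{-3}\sqrt m)$. Since $c_0(x^k)\le z^*$, the stopping test is met at the latest when $k$ reaches the same bound with $\epsilon/4$ in place of $\epsilon$. Whenever the test is met, (4.3) gives $z^*-z^k\le\epsilon/(4\cdot0.42)<\epsilon$, so the output is $\epsilon$-optimal.

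**Remark (a longer step).** The same lemmas give a better bound if the step rule is changed to $\beta^k=\min\{\lambda,1\}/4$, with $\nu=0.005$ and $\alpha=\rho/250$. By (3.4) and Lemma 4.1, the step lowers $f$ by at least $\min\{\lambda^2,1\}/8\ge0.12\rho f(x^k,z^k)$. Hence $f(x^{k+1},z^k)\le\nu-0.0006\rho$. By (4.2), the level update adds at most $0.15\alpha=0.0006\rho$. The induction and (4.5) therefore remain valid, and $\rho^{-3}$ improves to $\rho^{-1}$ in the iteration count.

## 5. Conclusions

Under A1, A2 and A7, the convergence theorem of Mehrotra and Ozevin follows from inequality (3.2), two bounds on the logarithm, and the Cauchy–Schwarz inequality. The only ellipsoid in the proof is the one in which the step is taken.

The limitations of the original result remain. The starting point must be near a center, and the parameters depend on $\rho$. This constant depends on $\epsilon$ and may be exponentially small, so the bounds do not give polynomial complexity. Finally, A7 implies differentiability, so neither analysis covers functions with kinks inside $\operatorname{int}P_{z^0}$.
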